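# Reference by Description: How Much Must the Receiver Look Up?

Claude

*Autonomous unpublished manuscript*

## Abstract

A description is useful only if the receiver can find the entity it describes. We determine, up to factors $N^{o(1)}$, how many adjacency probes this takes in the random graph $G(N,1/2)$. Suppose that the target's name is carried by $2^{A_x}$ nodes and the least ambiguous name by $2^{A_d}\ge N^{\Omega(1)}$ nodes. After one message of $L\ge C\log^2N$ bits, the receiver needs $2^{A_x}+4^{A_d}/L$ probes. The lower bound holds for every encoding and every adaptive receiver, even when the two parties hold identical graphs. Plain structural descriptions attain it. When the two copies differ by noise of any fixed positive rate, conversation can move the second term from the receiver to the sender, but cannot reduce it.

## 1 Introduction

Two libraries hold catalogues of the same authors, with unrelated internal identifiers. One asks the other about "the Wang who wrote with a Li and a Chen, who also wrote with each other". The request is short, and it may well be unambiguous. To answer it, however, the second library may have to go through most of its Wangs, Lis and Chens.

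Guha and Gupta [1] model such references as subgraphs of a shared graph. They show that ambiguous names can be compensated for by describing more structure, and argue that the price is exponential computation. Their argument rests on the running time of one decoder for one kind of message. It leaves several questions open. Could a better encoding lead the receiver straight to the target? How much search does a longer message save? Does it help if the receiver can answer back?

In this paper we count the work as the number of node pairs that a party looks up, and allow any encoding and any computation. For $G(N,1/2)$ with polynomially ambiguous names, we find the trade-off between message length, the sender's work and the receiver's work, up to factors $N^{o(1)}$. We do this for single messages, and for conversations between parties whose copies are noisy. In both cases the structural descriptions of [1], with a suitable number of descriptor nodes, turn out to be optimal.

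The difficulty lies in adaptivity. Once the receiver has picked a few nodes, he can label all others by their adjacencies to these, and use the labels to decide where to look next. Walks of this kind might converge, from any start, to a place that the sender can predict. We prove that in $G(N,1/2)$ they do not.

## 2 Background

The model comes from Guha [2] and Guha and Gupta [1]. Babai, Erdős and Selkow [3] label the nodes of a random graph canonically. For identical copies this gives references of $O(\log N)$ bits, provided both parties read the whole graph. Work on graph alignment, such as [4], treats noisy copies but places both in the hands of one algorithm. Our protocols use birthday sampling, as in isomorphism testing [5].

The closest lower bounds concern decision trees for graph properties. For monotone properties, O'Donnell, Saks, Schramm and Servedio [6] gave a proof of $\Omega(N^{4/3})$ randomized probes, and Sun [7] recently proved $\Omega(N^{3/2})$. These results allow no message, and a message need not be a monotone function of the graph. Symmetry alone cannot give our bound. Benjamini, Schramm and Wilson [8] use converging walks to compute a balanced, transitively symmetric function of $n$ bits with about $\sqrt n$ probes.

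The standard tool for decision trees with advice is presampling [9, 10]. It replaces $L$ bits of advice to a $Q$-probe algorithm by about $LQ$ fixed entries. Here it would give only $LQ^2\gtrsim4^{A_d}$, which already follows from the need to inspect the candidates. In other settings the quadratic dependence on $Q$ is real, again because of converging walks [11].

Our proofs borrow several ideas. Lemma 6 is an adaptive relative of Shearer's inequality as used in [12]. Lemma 9 combines the hybrid inputs of [6] with the restriction argument of Schramm and Steif [13]. The downward induction in A.4 follows the pattern of Kim and Vu [14]. The conversation bound is a rectangle argument in the tradition of [15].

We make two contributions. The first is a lower bound of the form $LQ\ge4^{A_d}N^{-o(1)}$ for single messages. The second is its counterpart for noisy conversations with any number of rounds.

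## 3 Communication model

1. The graph is $G(N,1/2)$. We write it as a uniform vector $x$ with one entry $x_e\in\{\pm1\}$ for each pair $e$ of nodes.

2. The nodes are partitioned into name classes, fixed in advance and known to both parties. The smallest class has $K=2^{A_d}$ nodes. The target $X$ lies in a known class of $K_x=2^{A_x}\ge K$ nodes.

3. Each party has a copy of the graph. Given $x$, all entries of the two copies are independent signs with means $\rho x_e$. The constant $\rho\in(0,1]$ is fixed, and $\rho=1$ means identical copies.

4. Each copy is relabelled by a private, uniformly random permutation that preserves names. The sender is told which of her nodes is $X$.

5. A *probe* reveals one entry of a party's own copy. The sender makes at most $Q_S$ probes and the receiver at most $Q_R$, both adaptively. They communicate $L$ bits in total and may share random coins. We take $L,Q_S,Q_R\ge1$.

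6. Communication succeeds if the receiver outputs his label for $X$.

Computation other than probing is free. All asymptotics are for $N\to\infty$.

## 4 Probes needed for unambiguous reference

**Problem Statement:** For which budgets $(L,Q_S,Q_R)$ can communication succeed with high probability?

Our two main results are lower bounds. In both, $\gamma>0$ is an arbitrary constant.

**Theorem 1 (single message).** *Suppose only the sender speaks, and $LQ_R\le K^2N^{-\gamma}$. Then communication succeeds with probability at most $N^{-\gamma/2+o(1)}$. This holds even if $\rho=1$ and the sender reads the whole graph.*

**Theorem 2 (conversation).** *Suppose $\rho<1$ and $L\max(Q_S,Q_R)\le K^2N^{-\gamma}$. Then every protocol, with any number of rounds, succeeds with probability at most $N^{-\gamma/4+o(1)}$.*

They are matched by sending the subgraph induced on $D$ random descriptor nodes.

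**Theorem 3.** *There is $C=C(\rho)$ such that, whenever $C\log N\le D\le K$, communication succeeds with probability $1-o(1)$ using $O(D^2)$ bits in either of two ways:*

- *one message, with $Q_S=O(D^2)$ and $Q_R=O((K\log N/D)^2+K_x\log N)$;*
- *two messages, with $Q_S=O((K\log N/D)^2)$ and $Q_R=O(D^2+K_x\log N)$.*

Two elementary constraints complete the picture.

**Proposition 4.** *Every protocol succeeds with probability at most $(2Q_R+1)/K_x$. If $K\ge2$, it also succeeds with probability at most $1/K_x+4Q_SQ_R/K^2$.*

**Corollary 5.** *Let $K,K_x,L,Q_S,Q_R$ be $N^{a_d},N^{a_x},N^{\ell},N^{q_S},N^{q_R}$, up to factors $N^{o(1)}$, with fixed positive exponents. The best success probability tends to $1$ if all three inequalities in the relevant row hold. It tends to $0$ if any one is strictly reversed.*

| Setting | Candidates | Overlap | Search |
|---|---|---|---|
| One message, $\rho\le1$ | $q_R>a_x$ | $q_S+q_R>2a_d$ | $\ell+q_R>2a_d$ |
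| Conversation, $\rho<1$ | $q_R>a_x$ | $q_S+q_R>2a_d$ | $\ell+\max(q_S,q_R)>2a_d$ |

The proofs are in the appendix. We first look at some special cases.

### 4.1 Purely Structural Descriptions

When all nodes have the same name, $K=K_x=N$. A message of $L$ bits then leaves the receiver $N^{2-o(1)}/L$ probes to make. For short messages, no method improves on the $N^2$ probes of canonical labelling by a polynomial factor.

### 4.2 Language vs Length and Search

For $K\ge N^{\Omega(1)}$ and $L\ge C\log^2N$, with $C$ large enough, the receiver's optimal cost after one message is
$$Q_R=N^{\pm o(1)}\Big(2^{A_x}+\frac{4^{A_d}}{L}\Big).$$
The first term pays for inspecting the candidates, and the second for locating descriptors. So the computation anticipated in [1] is unavoidable in a precise sense: it is exponential in the ambiguity $A_d$, and message length reduces it only linearly.

For short messages the second term dominates when $A_d>A_x/2$. The same threshold appears in [1], for the number of nodes in a deep description.

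### 4.3 Who Does the Search

In a conversation, the receiver can describe some of his own nodes and let the sender look for them. Theorem 2 shows that, for noisy copies, this change of roles is all that conversation offers. One of the parties must still make $K^2N^{-o(1)}/L$ probes.

## 5 Conclusion

In $G(N,1/2)$, no encoding improves the trade-off between length and search of structural descriptions by a polynomial factor. Several questions remain.

- Theorem 2 needs noise. We have not proved it for conversations with identical copies.
- Our proof needs a few known nodes to leave the other nodes in large indistinguishable groups. Sparse graphs and graphs with very many arc labels lack this property.
- We count probes. The matching step of Theorem 3 takes quasi-polynomial time as written.
- We do not know whether the factors $N^{o(1)}$ can be made polylogarithmic.

## Appendix A: Derivation of Results

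A.1 proves the upper bounds and the elementary constraints. A.2 and A.3 develop tools for decision trees. A.4 shows that no pair of nodes attracts the probes of many runs. A.5 and A.6 deduce Theorems 1 and 2.

### A.1 Structural Descriptions

**Proof of Theorem 3.** Let $y,y'$ be the two copies, indexed by true identities, with zeros on the diagonal. Put $\eta=\rho^2/100$ and $k=\lceil C'\ln N\rceil$ for a large $C'=C'(\rho)$. Choose $C$ so that $D\ge2k$.

The sender picks a random set $S$ of $D$ nodes in the smallest class. She sends her entries on $S\cup\{X\}$. The receiver picks a random set $R$ of $\lceil(1+\eta/2)kK/D\rceil$ nodes in that class and probes all its pairs. With probability $1-o(1)$, the set $I=S\cap R$ has between $k$ and $(1+\eta)k$ nodes.

The receiver finds an injection $\varphi$ from a $k$-subset of $S$ into $R$ that maximizes $\sum_{\{i,j\}}y_{ij}y'_{\varphi(i)\varphi(j)}$. If $\varphi$ has $f$ fixed points, this score has mean between $\rho^2\binom f2$ and $\rho^2(\binom f2+k/2)$. It depends on at most $k^2$ independent pairs, each affecting at most two terms. By McDiarmid's inequality and a union bound over $N^{2k}$ injections, all scores are within $\eta\rho^2k^2/10$ of their means with probability $1-o(1)$. Comparison with the identity on $k$ nodes of $I$ shows that the maximizer has at least $(1-\eta)k$ fixed points.

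The receiver outputs the candidate $v$ that maximizes $\sum_iy_{Xi}y'_{v\varphi(i)}$, using $kK_x$ further probes. This sum is within $3\eta k$ of $\sum_{i\in I}y_{Xi}y'_{vi}$. The latter has mean at least $\rho^2(k-1)$ for $v=X$, and mean $0$ otherwise. By Hoeffding's inequality, with probability $1-o(1)$ it is within $\eta k$ of its mean for every $v$. So the output is $X$.

In the second protocol the receiver describes $S$, and the sender samples $R$ and finds $\varphi$. She returns the $k$ chosen indices and the adjacencies of $X$ to their images. The analysis is the same. ∎

**Proof of Proposition 4.** Reveal the receiver's permutation only as he touches nodes. Each new node of the target's class is uniform among those not yet touched. He touches at most $2Q_R+1$ nodes, counting his output. This gives the first bound.

Until some pair has been probed by both parties, the execution is distributed as it would be with independent graphs. With independent graphs, the receiver's permutation is independent of the sender's permutation and of all answers. Two given probes then coincide with probability at most $1/\binom K2$, and the output is correct with probability at most $1/K_x$. ∎

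Corollary 5 follows from Theorems 1–3 and Proposition 4. For achievability, let the party who searches be the receiver in the first row, and the party with the larger budget in the second. Take $D\le K$ as large as $L$ and the other party's budget allow.

### A.2 Messages as Small Sets of Weights

A *tree* is a randomized decision tree that never probes a variable twice. Its set of probed variables is $T$. An *event* $\mathcal E$ is determined by its coins and answers. We write $\partial_ef=(f|_{x_e=1}-f|_{x_e=-1})/2$ and $c(T)=\sum_{e\in T}c_e$.

We write $Y\prec B$ if, for all constants $\xi,C>0$, we have $\Pr(Y>N^\xi B)\le N^{-C}$ for large $N$. This is always uniform over the trees and indices involved. The relation survives polynomial union bounds and conditioning on events of constant probability.

The first lemma represents $J$ nats of information by weights of total size $2J$. Runs that avoid the weights behave as on a uniform input.

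**Lemma 6.** *Let $\nu$ be a distribution on $\{\pm1\}^n$ whose relative entropy from uniform is at most $J$. Let $\Lambda\ge1+\ln n$ and $\eta=(1+\ln n)/(2\Lambda)$. There is a random vector $c\ge0$, coupled with $x\sim\nu$, such that $\mathbb E\sum_ec_e\le2J$ and every tree run on $x$ satisfies the following.*

*(a) $\mathbb E[1_{\mathcal E}e^{-\Lambda c(T)}]\le\Pr_{\rm unif}(\mathcal E)^{1-\eta}$ for every event $\mathcal E$.*

*(b) Suppose that, for each variable, $k$ independent runs on a common uniform input all probe it with probability at most $\Delta^k$. Then for every $u\ge1$,*
$$1-\mathbb Ee^{-\Lambda c(T)}\le\eta+2\Lambda\big(2Ju\Delta^{1-\eta}+n^3u^{-k}\big).$$

*Proof.* Reveal the coordinates of $x$ in a uniformly random order. Let $\mathcal F_i$ record the first $i$ positions and values. Put $a_{i,e}=\mathbb E[x_e\mid\mathcal F_i]$ for unrevealed $e$, and $a_{i,e}=0$ otherwise. Define
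$$c_{i,e}=\sum_{j<i}\frac{a_{j,e}^2}{n-j},\qquad c=c_n.$$
The chain rule and Pinsker's inequality give $\mathbb E\sum_ec_e\le2J$. Also $\sum_ec_e\le n$ always.

Let $x^i$ agree with $x$ on the revealed coordinates and be fresh and uniform elsewhere. Run the tree on $x^i$ and put
$$m=n-i,\quad w=e^{-\Lambda c_i(T)},\quad V=\sum_{e\in T}a_{i,e}^2,\quad Y=\sum_{e\in T}a_{i,e}x^i_e,\quad\Phi_i=\mathbb E[1_{\mathcal E}w].$$
Given $\mathcal F_i$, the law of $x^{i+1}$ has density $1+m^{-1}\sum_ea_{i,e}x^i_e$ relative to that of $x^i$. The vector $c_{i+1}$ is $\mathcal F_i$-measurable, and unprobed coordinates average out. Hence
$$\Phi_{i+1}=\mathbb E\big[1_{\mathcal E}\,w\,e^{-\Lambda V/m}(1+Y/m)\big].\tag{1}$$
The variables $Z_\pm=\exp(\pm2\Lambda Y-2\Lambda^2V)$ are final values of supermartingales along the run, so $\mathbb EZ_\pm\le1$.

For (a), we have $e^{-\Lambda V/m}(1+Y/m)\le Z_+^{1/(2\Lambda m)}$. Hölder's inequality and $w\le1$ give $\Phi_{i+1}\le\Phi_i^{1-1/(2\Lambda m)}$. Thus $\Phi_i\le\Phi_0^{1-\eta}$ for every $i$, and $i=n$ is the claim.

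For (b), take $\mathcal E$ to be the sure event. Since $Y\ge-\Lambda V-Z_-/(2\Lambda)$, equation (1) gives
$$\Phi_i-\Phi_{i+1}\le\frac1{2\Lambda m}+\frac{2\Lambda}m\,\mathbb E\sum_ea_{i,e}^2d_{i,e},\qquad d_{i,e}=\mathbb E[w1_{e\in T}\mid\mathcal F_i].$$
Regard $k$ independent runs on $x^i$ as one tree. The product of their factors $w$ is at most the factor for the combined tree. Jensen's inequality and the bound $\Phi_i\le\Phi_0^{1-\eta}$ for that tree give $\mathbb Ed_{i,e}^k\le\Delta^{k(1-\eta)}$. So all $d_{i,e}$ are at most $u\Delta^{1-\eta}$, except with probability $n^2u^{-k}$. Summing over $i$ proves (b). ∎

**Lemma 7.** *Let $x$ consist of at most $N^2$ uniform bits, and let the tree also depend on independent data $\omega$. Put*
$$p=\Pr(\mathcal E\mid x,\omega),\qquad\bar p=\Pr(\mathcal E\mid\omega),\qquad q_e=\Pr(\mathcal E,\ e\in T\mid x,\omega).$$
*If $B\ge N^{-O(1)}$, $\bar p\prec B$ and $q_e\prec B$, then $p\prec B$.*

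*Proof.* Fix $\xi>0$, put $B'=N^\xi B$, and fix $\omega$ with $\bar p\le B'$. Suppose the set of $x$ with $\max_eq_e\le B'$ and $p>N^\xi B'$ has measure at least $e^{-\ln^2N}$. Apply Lemma 6(a) to the uniform distribution on it, with $J=\ln^2N$ and $\Lambda=\ln^3N$. We obtain
$$N^\xi B'<B'^{\,1-\eta}+\Lambda\,\mathbb E[1_{\mathcal E}c(T)]\le2B'+2\Lambda JB',$$
which is false for large $N$. ∎

### A.3 First Contact

A *reader* is a tree on the graph $x$, composed with a uniformly random name-preserving permutation. Both lower bounds rest on the following statement.

**Proposition 8.** *Suppose every name class has at least $K$ nodes. If a reader makes at most $Q\ge1$ probes and $\delta=Q/K^2\le N^{-\gamma}$, then $\Pr(e\in T\mid x)\prec\delta$.*

Averaged over $x$, this bound is immediate from symmetry. The point is that it holds for a fixed typical graph. We will prove it by revealing the graph in stages, and the next lemma controls one stage.

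For a set $F$ of variables, let $U^F$ be the operator that averages over resampling each variable of $F$ independently with probability $\beta$. Let $\mathrm{Av}_S$ average over all variables in $S$.

**Lemma 9.** *Let $|F|\le N^2$, $N^{-O(1)}\le\beta<1$, $g:\{\pm1\}^F\to[-1,1]$ and $\psi=U^Fg$. Given a tree, its $e$-hybrid receives fair coins as answers up to and including its probe of $e$. Afterwards a probe of $e'$ is answered with mean $(1-\beta)x_{e'}$. Let $\mathcal E_e$ be the event that the $e$-hybrid satisfies $\mathcal E$ and probes $e$. For uniform $x$,*
$$\mathbb E[1_{\mathcal E}\psi^2]\le2\Pr(\mathcal E)\,\mathbb E\psi^2+\frac{8\ln^2N}{\beta^2}\sum_e\mathbb E[1_{\mathcal E_e}(\partial_eg)^2]+N^{-\omega(1)}.$$

*Proof.* Fix the tree's coins. Let $e_1,e_2,\dots$ be its probes and $T_j=\{e_1,\dots,e_j\}$. Telescoping gives $\psi=\mathrm{Av}_T\psi+R$, where
$$R=\sum_jx_{e_j}\mathrm{Av}_{T_j}\partial_{e_j}\psi.$$
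Given the run, the unprobed variables are uniform. Hence $\mathbb E[1_{\mathcal E}(\mathrm{Av}_T\psi)^2]\le\Pr(\mathcal E)\mathbb E\psi^2$.

Let $S$ contain each variable independently with probability $\beta$. The function $\partial_eg$ does not depend on $x_e$, so
$$R=\frac{1-\beta}\beta\,\mathbb E_SY,\qquad Y=\sum_{j:\,e_j\in S}x_{e_j}\zeta_j,\qquad\zeta_j=\mathrm{Av}_{S\cup T_j}\partial_{e_j}g.$$
Given $S$ and the variables outside $S$, the sum $Y$ is a martingale with fair signs and predictable coefficients $\zeta_j$. Put $V=\sum_{j:e_j\in S}\zeta_j^2$ and $\lambda=\ln^2N$. The exponential martingale bound gives $\Pr(Y^2>2\lambda v,\ V\le v)\le2e^{-\lambda}$ for each $v>0$.

Take a union bound over dyadic $v$ between $e^{-\lambda}$ and $2N^2$, and use $|Y|\le N^2$ on the exceptional event. This gives
$$\mathbb E[1_{\mathcal E}Y^2]\le4\lambda\,\mathbb E[1_{\mathcal E}V]+N^{-\omega(1)}.$$

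Consider the term of $V$ with $e_j=e$. By Jensen's inequality, $\zeta_j^2$ is at most the average of $(\partial_eg)(x')^2$, where $x'$ is $x$ with $S\cup T_j$ resampled. The vector $x'$ is uniform and independent of $S$ and of the answers up to $e$. Later answers agree with $x'$ outside $S$ and are fair coins on $S$. This is the $e$-hybrid on input $x'$. So $\mathbb E[1_{\mathcal E}V]\le\sum_e\mathbb E[1_{\mathcal E_e}(\partial_eg)^2]$. Finally, use $\psi^2\le2(\mathrm{Av}_T\psi)^2+2R^2$. ∎

### A.4 No Popular Pairs

We prove Proposition 8. Its hypothesis gives $K\ge N^{\gamma/2}$ and $\delta\ge N^{-2}$.

Put $\epsilon=N^{-\gamma/12}$. Give each pair an independent *stamp* $t_e\ge1$ with $\Pr(t_e>s)=\epsilon^s$. The reader never sees stamps.

A *marked run at stage $s$* is specified by a reader, a matching $M$ of constant size with node set $W$, and a rule $\sigma$. Each probe $e$ is answered by a fresh random sign, as follows.

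- If $e$ misses $W$, the answer has mean $1[t_e\le s]\,x_e$.
- If $e$ meets $W$, the answer has mean $\sigma(e\cap W,t_e,H)\,x_e$. Here $H$ is the set of pairs of $M$ probed earlier, and $\sigma$ is any function into $[0,1]$.

We can add a disjoint pair to $M$ without changing the run, by extending $\sigma$. Let $P_s$ denote probability conditional on $x$ and the stamps. We prove by induction on $s$:

> **$H(s)$.** For each fixed $|M|$ and $r$, uniformly over marked runs and sets $M'\subseteq M$ of size $r$, we have $P_s(M'\subseteq T)\prec\delta^r$.

This suffices. For $s=\lceil36/\gamma\rceil$, all stamps are at most $s$ with probability at least $1-1/N$, independently of $x$. On that event, the marked run with $M=\{e\}$ and $\sigma=1$ is the true run.

#### Step 1: $H(0)$

At stage $0$, only the data on pairs meeting $W$ matter. The *column* of a node $v\notin W$ is $(x_{wv},t_{wv})_{w\in W}$. Call it *plain* if all its stamps equal $1$. Each of the $2^{|W|}$ plain columns has constant probability. By Chernoff's bound, each occurs $\Omega(K)$ times in every name class, except with probability $N^{-\omega(1)}$. We assume this below.

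We use two facts.

- *Replacement.* Every answer agrees with the true bit with probability at least $1/2$. So the probability of an event is at most $2^{|W|}$ times the sum of its probabilities with the column of $v$ replaced by each plain column. To see this, choose for each run a column that agrees with its answers.
- *Symmetry.* The law of the run is invariant under permutations that fix $W$ pointwise and preserve names and columns.

Fix $0<\kappa<\gamma/4$ and put $h=KN^{-\kappa}$. A pair is *spotted* once it is probed or one of its endpoints has occurred in at least $h$ probes. We show by induction on $r$ that
$$P_0(\text{all pairs of }M'\text{ are spotted})\prec B_r:=(\delta N^\kappa)^r.$$
Since $\kappa$ is arbitrary, this implies $H(0)$. The case $r=0$ is trivial.

Take $ab\in M'$. Stop the run when it issues the probe that spots $ab$, before that probe is answered. Let $\mathcal E$ be the event that this happens and that all of $M'$ is spotted by then. It suffices to bound $p=P_0(\mathcal E)$. We apply Lemma 7 to the bits $x_{av},x_{bv}$ with $v\notin W$.

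*The mean.* Averaging these bits turns their answers into fair coins. Compare with the marked run for $M\setminus\{ab\}$, with the rule restricted to it. Before the stop, the two runs differ only on the boundedly many pairs joining $a,b$ to $W\setminus\{a,b\}$.

By the replacement argument, $\bar p$ is at most a constant times a sum over plain columns for $a$ and $b$. Each term is the probability that the new run spots both $M'\setminus\{ab\}$ and $ab$.

Let $O_a,O_b$ be the sets of unmarked nodes with the same name and column as $a,b$. By symmetry, the term is unchanged if $(a,b)$ is replaced by any pair of distinct nodes in $O_a\times O_b$. A run spots at most $2Q+(2Q/h)(|O_a|+|O_b|)$ of these pairs. This is a fraction $O(Q/(hK))=O(\delta N^\kappa)$ of them. The induction hypothesis now gives $\bar p\prec B_r$.

*The individual probes.* Before the stop, $a$ occurs in at most $h$ probes. Replacement and symmetry give
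$$q_{av}\le O(h/K)\sum_cp^{v\to c},$$
where $p^{v\to c}$ is $p$ with the column of $v$ replaced by the plain column $c$. The same holds for $b$. Replacing a column amounts to conditioning on an event of constant probability. So $p\prec B$ implies $q_{av},q_{bv}\prec N^{-\kappa}B$.

By Lemma 7, $p\prec B$ therefore implies $p\prec B_r+N^{-\kappa}B$. Starting from $B=1$, a constant number of repetitions gives $p\prec B_r$.

#### Step 2: $H(s)$ implies $P_{s+1}(M'\subseteq T)\prec\delta^{r/2}$

Let $\phi=P_{s+1}(M'\subseteq T)$. Fix an integer $k\ge1$, and put $f=\phi^k$ and $\mu=\|\phi\|_{2k}$. By Markov's inequality, it suffices to show $\mu\le N^{o(1)}\delta^{r/2}$ for every $k$. We may assume $\mu\ge\delta^r$, so that $\mathbb Ef^2\ge N^{-4rk}$.

Let $F_0$ be the set of pairs that miss $W$ and have stamp $s+1$. Operators and Fourier expansions below act on the bits in $F_0$, with all other data fixed. Put $\beta=\epsilon^2$ and $\psi=(U^{F_0})^{r+1}f$. We bound $\mathbb E[\phi\psi^2]$ from both sides.

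*Lower bound.* For a pair $e$ missing $W$, write $\phi=\phi_e+1[t_e\le s+1]\,x_ed_e$. Here $\phi_e$ and $d_e$ do not depend on $(x_e,t_e)$, and $|d_e|\le\phi_e$. For $e\in F_0$ we have $|\partial_ef|\le k(2\phi_e)^{k-1}|d_e|$.

Pairs with $t_e>s+1$ are answered by fair coins. For them $\phi_e=\phi$, and $d_e$ is a first-level Fourier coefficient of a $[0,1]$-valued function of those coins with mean $\phi$. The level-one inequality [16] states that the squares of such coefficients sum to at most $2\phi^2\ln(1/\phi)$. Since $\Pr(t_e=s+1)\le\epsilon^{-1}\Pr(t_e>s+1)$, we get
$$\mathbb E\sum_{e\in F_0}(\partial_ef)^2\le O(\epsilon^{-1})\,\mathbb E[\phi^{2k}\ln(1/\phi)]\le O(\epsilon^{-1}\ln N)\,\mathbb Ef^2.$$
The last step uses the concavity of $z\ln(1/z)$.

By Fourier expansion, $\mathbb E(\psi-f)^2$ is at most $(r+1)\beta$ times the left side. It is therefore $o(\mathbb Ef^2)$. The event $\phi<\mu/2$ contributes at most a quarter of $\mathbb Ef^2$. Hence, for large $N$,
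$$\mathbb E[\phi\psi^2]\ge\tfrac14\mu\,\mathbb Ef^2.\tag{2}$$

*Upper bound.* Let $\mathbf e=(e_1,\dots,e_i)$ be an ordered matching in $F_0$, with $0\le i\le r$. Let $F_l$ consist of the pairs of $F_0$ disjoint from $e_1,\dots,e_l$. Define
$$\psi_{\mathbf e}=\partial_{e_1}\cdots\partial_{e_i}\Big(\prod_{l=0}^{i-1}U^{F_0\setminus F_l}\Big)(U^{F_0})^{r+1-i}f.$$
Then $\psi_\emptyset=\psi$ and $|\psi_{\mathbf e}|\le1$. For $i<r$, factoring $U^{F_i}$ out of one copy of $U^{F_0}$ gives $\psi_{\mathbf e}=U^{F_i}g$, where $|g|\le1$ and $\partial_eg=\psi_{\mathbf ee}$ for $e\in F_i$. At least one full factor $U^{F_0}$ is always present, so
$$\mathbb E\sum_{|\mathbf e|=i}\psi_{\mathbf e}^2\le\mathbb E\sum_S|S|^i(1-\beta)^{2|S|}\hat f(S)^2=O(\beta^{-i})\,\mathbb Ef^2.\tag{3}$$

Modify the stage-$(s+1)$ run on $F_0$ as follows. Suppose $e\in F_0$ lies in exactly $l$ of the sets $F_0,\dots,F_{i-1}$. It is answered with mean $(1-\beta)^lx_e$ if $e_1,\dots,e_l$ were all probed earlier, and by a fair coin otherwise.

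Let $\phi_{\mathbf e}$ be the probability, given $x$ and the stamps, that this run probes all of $M'$ and probes $e_1,\dots,e_i$ in that order. Let $\bar\phi_{\mathbf e}$ be its average over the bits in $F_i$. Note that $\phi_\emptyset=\phi$.

After this averaging, the run is a marked run at stage $s$ with matching $M\cup\mathbf e$. Applying $H(s)$ to $M'$ gives $\bar\phi_{\mathbf e}\prec\delta^r$.

If $i=r$, all answers on $F_r$ are fair coins until $e_r$ is probed. So $\phi_{\mathbf e}$ is at most the probability that the same stage-$s$ run probes all of $\mathbf e$. Applying $H(s)$ to $\mathbf e$ gives $\phi_{\mathbf e}\prec\delta^r$.

For $i<r$, regard the modified run as a tree on the bits in $F_i$. It reads such a bit only if the pair is probed after $e_1,\dots,e_i$. Its $e$-hybrid therefore has $\Pr(\mathcal E_e\mid x,t)=\phi_{\mathbf ee}$. Lemma 9 gives
$$\mathbb E\sum_{|\mathbf e|=i}\phi_{\mathbf e}\psi_{\mathbf e}^2\le2\,\mathbb E\sum_{|\mathbf e|=i}\bar\phi_{\mathbf e}\psi_{\mathbf e}^2+\frac{8\ln^2N}{\beta^2}\,\mathbb E\sum_{|\mathbf e|=i+1}\phi_{\mathbf e}\psi_{\mathbf e}^2+N^{-\omega(1)}.$$
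Iterate this for $i=0,\dots,r-1$, and use (3) with the two bounds from $H(s)$. Exceptional events contribute $N^{-\omega(1)}$, because all functions are bounded by $1$ and there are polynomially many $\mathbf e$. We obtain
$$\mathbb E[\phi\psi^2]\le N^{o(1)}\beta^{-3r}\delta^r\,\mathbb Ef^2+N^{-\omega(1)}.$$
Since $\beta^{-3}=N^{\gamma/2}\le\delta^{-1/2}$, comparison with (2) gives $\mu\le N^{o(1)}\delta^{r/2}$.

#### Step 3: Recovering the exponent

Suppose the stage-$(s+1)$ probability is $\prec B$ for all marked runs and all sets of $j+1$ marked pairs. For $|M'|=j$, apply Lemma 7 to the bits on pairs missing $W$, with $\mathcal E=\{M'\subseteq T\}$.

The mean is a stage-$0$ probability, so $\bar p\prec\delta^j$ by Step 1. Adding $e$ to the matching shows that $q_e\le P_{s+1}(M'\cup\{e\}\subseteq T)\prec B$. Thus $P_{s+1}(M'\subseteq T)\prec\delta^j+B$.

Step 2 gives the bound $B=\delta^r$ for sets of $2r$ pairs. Descending from $2r$ to $r$ proves $H(s+1)$, and with it Proposition 8. ∎

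### A.5 A Single Message

**Proof of Theorem 1.** Fix the protocol's coins. Messages of probability below $2^{-L}/N$ have total probability $O(1/N)$. Given any other message, the law $\nu$ of $x$ has relative entropy at most $J=L+\ln N$ from uniform.

For a fixed message the receiver is a reader, since his permutation and his noise are independent of $x$ and the message. Put $\delta=Q_R/K^2$. By Proposition 8, the hypothesis of Lemma 6(b) holds with $\Delta=N^{o(1)}\delta$ for every constant $k$.

Take $\Lambda=N^{\gamma/2}$. Take $u=N^\xi$ for an arbitrarily small constant $\xi$, and then take $k$ large. Since $L\delta\le N^{-\gamma}$, Lemma 6(b) gives
$$1-\mathbb Ee^{-\Lambda c(T)}\le N^{-\gamma/2+o(1)}.$$
On a uniform input, the receiver outputs $X$ with probability at most $1/K_x\le N^{-\gamma/2}$. By Lemma 6(a) and the inequality $z^{1-\eta}\le z+\eta$, his success probability under $\nu$ is at most
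$$1/K_x+\eta+N^{-\gamma/2+o(1)}=N^{-\gamma/2+o(1)}.\qquad∎$$

### A.6 Conversation

The idea is to force each party to produce a given transcript by biasing its answers. The biased parties are again readers, so each rarely probes a pair where the other's bias is large.

**Proof of Theorem 2.** If $Q_R<K_xN^{-\gamma/2}$, Proposition 4 suffices. Otherwise $L/K_x\le N^{-\gamma/2}$, which we now assume. Put $\delta=\max(Q_S,Q_R)/K^2$. Fix the protocol's coins and the sender's label for $X$. We may then take her permutation to be uniform among those that fix $X$.

For a transcript $\Pi$, run each party alone, taking the other's bits from $\Pi$. Let $\alpha_\Pi$ and $\beta_\Pi$ be the probabilities, with fair coins as answers, that their own bits agree with $\Pi$. The numbers $\alpha_\Pi\beta_\Pi$ form the transcript distribution for independent graphs. Hence
$$\sum_\Pi\alpha_\Pi\beta_\Pi=1,\qquad\sum_\Pi\alpha_\Pi\beta_\Pi\ln\frac1{\alpha_\Pi\beta_\Pi}\le L.\tag{4}$$

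Fix $\Pi$ with $\alpha_\Pi\beta_\Pi>0$, and condition the sender's run on agreeing with it. Her permutation stays uniform and independent of her answers. Given her earlier answers, her answer at a probed pair $e$ now has some mean $a_e$. Define $b_e$ likewise for the receiver, and let $T,T'$ be their probed sets. The chain rule and Pinsker's inequality give
$$\mathbb E\sum_{e\in T}a_e^2\le2\ln\frac1{\alpha_\Pi},\qquad\mathbb E\sum_{e\in T'}b_e^2\le2\ln\frac1{\beta_\Pi}.\tag{5}$$

We realize both conditioned runs on one uniform graph $x$. With probability $|a_e|$, the sender's answer is $\operatorname{sign}(a_e)$. Otherwise it is a fresh sign of mean $\rho x_e$. The receiver does the same with $b_e$, independently given $x$. Each run has the required marginal law, because $x_e$ is a fair coin given that party's own past.

Let $R$ be the law obtained by drawing $\Pi$ with probability $\alpha_\Pi\beta_\Pi$ and then drawing these two runs. Let $P$ be the law of the true execution. Under $R$, the receiver's permutation is independent of $\Pi$ and his answers. So he succeeds with probability at most $1/K_x$.

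Let $r_{a,b}$ be the joint law of the two answers at a common pair with biases $a,b$, and let $r_a,r_b$ be its marginals. Pairs probed by only one party cancel from the likelihood ratio, leaving
$$\frac RP=\prod_{e\in T\cap T'}\frac{r_{a_e,b_e}(y_e,y_e')}{r_{0,0}(y_e,y'_e)\cdot2r_{a_e}(y_e)\cdot2r_{b_e}(y'_e)}.$$
Whether both parties probe $e$, and with which biases, is determined by $\Pi$, the permutations and the randomness at other pairs. Given these, the answers at $e$ have law $r_{a_e,b_e}$. The expected logarithm of the factor for $e$ is therefore at most $\mathrm{KL}(r_{a_e,b_e}\|r_{0,0})$.

Pointwise, $r_{0,0}\ge(1-\rho^2)/4$ and $|r_{a,b}-r_{0,0}|\le|a|+|b|$. Bounding relative entropy by $\chi^2$ gives
$$\mathrm{KL}(R\|P)\le\frac{32}{1-\rho^2}\,\mathbb E_R\sum_{e\in T\cap T'}(a_e^2+b_e^2).\tag{6}$$

Given $\Pi$ and $x$, the two runs are independent. The receiver's run is a reader, so $\Pr(e\in T'\mid x,\Pi)\prec\delta$ by Proposition 8. By (4) and (5), the terms $a_e^2$ contribute at most $N^{o(1)}L\delta$ to the expectation in (6).

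For the sender, condition on the adjacencies of $X$, and split every name class according to them. Except with probability $N^{-\omega(1)}$, the new classes have at least $K/3$ nodes. On the graph without $X$, her run is a reader for these classes. Proposition 8, with a slightly smaller $\gamma$, shows that the terms $b_e^2$ with $X\notin e$ also contribute at most $N^{o(1)}L\delta$.

Finally, given the receiver's answers, each of his probes contains $X$ with probability at most $2/K_x$. So the terms $b_e^2$ with $X\in e$ contribute at most $4L/K_x$.

Thus $\mathrm{KL}(R\|P)\le N^{-\gamma/2+o(1)}$. By Pinsker's inequality, the true success probability is at most $1/K_x+N^{-\gamma/4+o(1)}=N^{-\gamma/4+o(1)}$. ∎
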